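# Local Optima in Planar Motion Planning Are PLS-Complete, and No Choice of Convex Feasible Sets Reaches Them Quickly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-based planners give up global optimality in return for speed. This paper shows that the resulting local problem is still intractable in the worst case. The setting is the benchmark of the convex feasible set algorithm: a disc in the plane minimizes its squared acceleration among static, well separated convex polygons. We prove that every smooth, efficiently computable landscape in two variables can be embedded in this problem to exponential accuracy, in polynomial time, using only triangles. Consequently, improving a feasible trajectory to an approximate KKT point is PLS-complete. Without any complexity assumption, every descent method that moves within convex feasible sets needs superpolynomially many iterations on some instances, however the sets are chosen. In three dimensions, the hardness persists when collisions are also checked between waypoints.

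**Key words.** Non-convex optimization, robot motion planning, convex feasible sets, PLS-completeness

**AMS subject classifications.** 90C26, 90C60, 68Q17, 68T40

## 1. Introduction

A robot that re-plans while it moves needs a bound on the time spent per plan. Finding a feasible or a globally optimal motion has long been known to be hard [2, 12, 13]. Many planners therefore ask for less: given a feasible reference trajectory, they return a local optimum of no greater cost.

The convex feasible set algorithm (CFS) of Liu, Lin and Tomizuka [10] does this by repeatedly minimizing the cost over a convex subset of the feasible trajectories. It takes at most 18 iterations in their planar experiments. They attribute this speed to geometric structure that general solvers ignore. Related convexifications appear in [17, 19]. General bounds for iterations of this kind are polynomial in the inverse tolerance $1/\epsilon$ [18], whereas a convex quadratic subproblem can be solved in time polynomial in $\log(1/\epsilon)$.

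This paper asks whether the geometry really makes local planning easier than general non-convex optimization. The benchmark of [10] is a favorable case. Its cost is a fixed strongly convex quadratic with a banded Hessian, and each constraint keeps one planar point away from one convex set. We show that this problem nevertheless simulates arbitrary smooth landscapes in two variables (Theorem 4.1). There are three main consequences.

1. Computing an approximate KKT point that is no worse than the reference is complete for PLS, the class of polynomial local search problems [8]. A polynomial-time planner would therefore find local optima for every problem in that class (Theorem 5.1).
2. On instances of size polynomial in $n$, every descent method based on convex feasible sets takes at least $2^n$ iterations (Theorem 5.3).
3. For a ball in space, the hardness holds even if the whole interpolated path must be collision-free (Corollary 5.4).

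The closest results concern problems in which the objective is part of the input. Fearnley, Goldberg, Hollender and Savani proved CLS-completeness of KKT points for circuit-defined functions [4] and for quadratic programs [5]. Hollender and Zampetakis [6] proved PLS-completeness of unconstrained stationary points, and we reduce from their theorem. For sparse problems, Del Pia and Khajavirad [3] proved that global quadratic minimization over a box is NP-hard at treewidth two. Exponentially long improving paths are known for Nesterov's Chebyshev–Rosenbrock function [7] and for Boolean problems of small pathwidth [9]. In the planning problem the objective cannot be designed, and only four real numbers connect the past of a trajectory to its future. We know of no earlier hardness result for its local optima.

Several ingredients are borrowed. Enforcing a computation by penalties, with a tiny weight on its output, follows [5]. Approximation by Hénon maps goes back to Turaev [16]; here we need a version of polynomial length at exponential accuracy. Storing a tape in two coordinates is due to Moore [11]. Approximating powers by sums of Gaussians is standard [1].

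Section 2 states the problem, and Section 3 builds the obstacles. Section 4 proves the embedding theorem. Section 5 derives the lower bounds and discusses their scope, and Section 6 concludes.

## 2. The Optimization Problem

### 2.1. The Benchmark Problem

A trajectory $\mathbf x=(x_1,\dots,x_h)\in\mathbb R^{2h}$, $h\ge2$, joins a fixed start $x_0$ to a fixed goal $x_{h+1}=G$. The robot is a disc of radius $\rho\ge1$, or equivalently a point with safety margin $\rho$. Up to a constant factor in the cost and a choice of units, the problem solved in [10, Section 5.4] is

$$
\min_{\mathbf x\in\Gamma}J(\mathbf x),\qquad J(\mathbf x)=\frac12\sum_{q=1}^h\|x_{q-1}-2x_q+x_{q+1}\|^2, \tag{2.1}
$$

where $\Gamma=\{\mathbf x:\varphi(x_q)\ge0\text{ for all }q\}$ and $\varphi(p)=\min_j\operatorname{dist}(p,\mathcal O_j)-\rho$.

**Assumption 2.1 (Obstacles).** The $\mathcal O_j$ are static convex polygons at pairwise distance at least $4\rho$.

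**Assumption 2.2 (Input).** The input includes a reference $\mathbf x^{(0)}\in\Gamma$ and a tolerance $\epsilon\in(0,\frac12]$. All data are rational and written in binary.

Where $0\le\varphi<\rho$, the function $\varphi$ is continuously differentiable with unit gradient. Call $\mathbf x\in\Gamma$ an *$\epsilon$-optimum* if there are $\lambda_q\ge0$ such that, for all $q$,

$$
\|\nabla_qJ(\mathbf x)-\lambda_q\nabla\varphi(x_q)\|\le\epsilon,\qquad \lambda_q=0\ \text{ if }\ \varphi(x_q)>\epsilon. \tag{2.2}
$$

Local minimizers satisfy (2.2), as do the strong and weak local optima of [10]. The problem **Local Planning** is to find an $\epsilon$-optimum with $J(\mathbf x)\le J(\mathbf x^{(0)})$.

A *corridor method* is any iteration from $\mathbf x^{(0)}$ in which consecutive iterates lie in a common convex subset of $\Gamma$ and no iterate costs more than $\mathbf x^{(0)}$. CFS is a corridor method.

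The Hessian $H$ of $J$ is the square of the second-difference matrix in each coordinate. Its eigenvalues lie in $[h^{-4},16]$, and

$$
\tfrac12\mathbf y^TH\mathbf y=\tfrac12\sum_qH_q\|y_q\|^2-4\sum_qy_q\cdot y_{q+1}+\sum_qy_q\cdot y_{q+2}, \tag{2.3}
$$

where $H_1=H_h=5$ and $H_q=6$ otherwise.

### 2.2. Landscapes and Programs

A *landscape* is a function $f:\mathbb R^2\to\mathbb R$ with an $L$-Lipschitz gradient such that

$$
f(z)\ge f(0)+1\quad\text{whenever }\|z\|_\infty\ge1. \tag{2.4}
$$

It is specified by $L$ and a polynomial-time algorithm that evaluates $f$ at rational points to any requested number of bits.

A *program* acts on a state $z=(a,b)\in\mathbb R^2$ and accumulates an output, which is initially zero. It is a finite list of instructions of three kinds.

- **Affine:** apply to the state a rational affine map of positive determinant.
- **Quadratic:** replace $(a,b)$ by $(a,b+a^2)$.
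- **Readout:** add a rational multiple of $a$ to the output.

The final output, as a function of the initial state, is denoted $F(z)$.

A quantity is *moderate* if it is bounded by $2^P$, where $P$ is a fixed polynomial in the size of the input at hand. A program is *tame* on a square if all states reached from that square are moderate.

**Lemma 2.3 (Stability).** Let $k\le2$. Consider a composition of polynomially many maps. Suppose that each has a uniformly moderate $C^{k,1}$ norm on the unit neighborhood of the points where it is evaluated. Perturb each map by at most $\eta$ in $C^k$ on that neighborhood. If $1/\eta$ exceeds a suitable moderate bound, then every partial composition changes by at most a moderate multiple of $\eta$ in $C^k$.

*Proof.* By the chain rule, the derivatives of the unperturbed partial compositions are moderate. As long as the $C^k$ error $\eta_i$ after $i$ maps is at most one, the chain rule also gives $\eta_{i+1}\le C(\eta_i+\eta)$ with $C$ moderate. A polynomial power of $C$ is moderate, so the claim follows by induction. ∎

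### 2.3. Physical Interpretations

The cost (2.1) is the bending energy of a discrete beam. We press almost every waypoint against an obstacle with a large force, so that it can only slide along the boundary. On the rounded corner of an obstacle, this force acts as a negative spring that cancels a chosen part of the stiffness of the beam.

If the sliding directions alternate between horizontal and vertical, the odd and even waypoints form two independent wires. They carry the state $(a,b)$ of a program at almost no cost. Tilting one obstacle couples the wires linearly. A waypoint that slides far around a corner also moves sideways by a quadratic amount, which supplies the quadratic instruction.

## 3. Constructing the Planning Problem

Fix a program that is tame on $[-4,4]^2$, an integer $m\ge2$ and a rational weight $\gamma\in(0,\frac12]$. The last two are chosen in Section 4.2. We first take $x_0=G=0$ and give the waypoints private obstacles. Section 3.3 converts these into a common environment.

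### 3.1. Realizing the Affine Instructions

A rational $2\times2$ matrix of positive determinant is a product of a positive diagonal matrix and at most four elementary shears. Conjugation by positive diagonal matrices changes the size of a shear at will. At polynomial cost, and preserving tameness, we may therefore assume that each affine instruction is one of the following.

- A *scaling* replaces one coordinate $t$ by $\mu t+c$, with $\mu\in[\frac12,2]$.
- A *tilt* adds $\pm\frac{20}{13}$ times one coordinate to the other.

Write

$$
x_q=\bar x_q+y_q,\qquad y_q=s_qu_q+w_qn_q,
$$

where $(u_q,n_q)$ is an orthonormal frame and $\bar{\mathbf x}$ is chosen later. The two wires are $a_j=s_{2j-1}$ and $b_j=s_{2j}$. The default frames are

$$
u_{2j-1}=(-1)^je_1,\quad n_{2j-1}=-(-1)^je_2,\qquad u_{2j}=(-1)^je_2,\quad n_{2j}=e_1 .
$$

When all $w_q$ vanish, the only mixed terms in (2.3) are $-a_ja_{j+1}$ and $-b_jb_{j+1}$. We account for each of them by a square. A *link of gain $\mu>0$* on the first wire is

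$$
\frac1{2\mu}(a_{j+1}-\mu a_j-c)^2,
$$

and likewise on the second. Here $c=0$ except in a scaling. A link is *idle* if $\mu=1$ and $c=0$, and all links not specified below are idle.

Each instruction that changes the state occupies a block of consecutive steps $j\to j+1$. Two idle steps are placed before, between and after the blocks. A readout uses the variable $a_j$ in the middle of such a pair. Let $V$ be the sum of all readouts, a linear function of these variables.

A scaling is a single link. For a tilt that changes $b$, take $\cos\theta=\frac{12}{13}$ and $\sin\theta=\pm\frac5{13}$. Rotate one frame so that $u_{2j-1}=(-1)^j(\cos\theta\,e_1+\sin\theta\,e_2)$. The mixed terms containing $a_j$ become

$$
-4\sin\theta\,a_j(b_j-b_{j-1})-\cos\theta\,a_j(a_{j-1}+a_{j+1}).
$$

Accordingly, replace the three corresponding idle links by

$$
\tfrac12(b_j-b_{j-1}-4\sin\theta\,a_j)^2+\tfrac{\cos\theta}2(a_j-a_{j-1})^2+\tfrac{\cos\theta}2(a_{j+1}-a_j)^2 .
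$$

A tilt that changes $a$ is symmetric. It uses $u_{2j}=(-1)^j(\cos\theta\,e_2-\sin\theta\,e_1)$ and the square $\frac12(a_{j+1}-a_j-4\sin\theta\,b_j)^2$.

The *load* $d_q$ is the coefficient of $s_q^2/2$ in the sum of all squares. The loads so far are less than $5$, and $d_1=d_h=1$.

### 3.2. Realizing the Quadratic Instruction

Let $X_{-1}=X_0=1$ and $X_{i+1}=6X_i-X_{i-1}$. Define the rational numbers

$$
\Lambda=X_m\ge5^m,\qquad \nu=\frac{X_{m-1}}{X_m}\le\frac15,\qquad \Theta=\frac{\nu+20/3}{8},\qquad \rho=2\Theta\Lambda^2 .
$$

Define $\xi$ by $6\xi-1=12/\Theta$. Then $2.4<\xi<2.6$.

*First wire.* The block begins with a ramp of $m$ links of gains $X_{i+1}/X_i$, $0\le i<m$, which multiplies the signal by $\Lambda$. The ramp ends at $a_{j+1}$. Put $A_i=a_{j+i}$ and $B_i=b_{j+i}$, so that nine consecutive waypoints carry

$$
B_0,\ A_1,\ B_1,\ A_2,\ B_2,\ A_3,\ B_3,\ A_4,\ B_4 .
$$

A mirror-image ramp starts at $A_4$ and divides the signal by $\Lambda$.

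The waypoints carrying $B_1$ and $B_3$ are *free*: they receive no obstacle. For $i=1,3$, let $C_i$ be the horizontal displacement of the free waypoint, measured in the sliding direction of $A_i$. It contributes $3C_i^2-4C_i(A_i-A_{i+1})$ to (2.3). These terms and the mixed term $-A_iA_{i+1}$ are accounted for by using

$$
\tfrac56(A_i+A_{i+1})^2+3\big(C_i-\tfrac23(A_i-A_{i+1})\big)^2
$$

in place of the link from $A_i$ to $A_{i+1}$. This puts a load of $\frac{13}3$ on each end. The link from $A_2$ to $A_3$ is idle. When all these squares vanish, $A_1=-A_2=-A_3=A_4$, so the block preserves $a$.

*Second wire.* Let $(\xi_0,\dots,\xi_4)=(1,\xi,6\xi-1,\xi,1)$. The link from $B_{i-1}$ to $B_i$ has gain $\xi_i/\xi_{i-1}$. It equals $\frac12c_i\Delta_i^2$, where $c_i=\xi_{i-1}\xi_i$ and $\Delta_i=B_i/\xi_i-B_{i-1}/\xi_{i-1}$. Note that

$$
\sum_{i=1}^4\Delta_i=B_4-B_0,\qquad \sum_{i=1}^4\frac1{c_i}=\frac{12}{6\xi-1}=\Theta. \tag{3.1}
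$$

The resulting loads are as follows.

| Variable | Load |
|---|---|
| ramp variables other than $A_1,A_4$ | $(X_{i-1}+X_{i+1})/X_i=6$ |
| $A_1,A_4$ | $\nu+13/3$ |
| $A_2,A_3$ | $16/3$ |
| $B_0,B_4$ | $1+\xi$ |
| $B_1,B_3$ | $1/\xi+(6\xi-1)/\xi=6$ |
| $B_2$ | $2\xi/(6\xi-1)$ |

The waypoints in the first row are called *flat*. A waypoint that is neither free nor flat is a *corner*. A corner is *large* if it carries some $A_i$, and *small* otherwise. The remaining stiffness $\kappa_q=H_q-d_q$ vanishes at free and flat waypoints and lies in $[\frac23,6]$ at corners.

Let $\mathbf s$ consist of all $s_q$ and all $C_i$, and let $S(\mathbf s)$ be the sum of all the squares above. Let $\mathbf y^s$ be the displacement with these coordinates and with $w_q=0$ at every non-free waypoint. By construction,

$$
\tfrac12(\mathbf y^s)^TH\mathbf y^s=(\text{quadratic part of }S)+\tfrac12\sum_q\kappa_qs_q^2. \tag{3.2}
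$$

Now modify $S$. In each quadratic block put $\beta=A_1^2/(2\rho)$, and replace $\frac12c_i\Delta_i^2$ by $\frac12c_i(\Delta_i-4\beta/c_i)^2$. Write the modified sum as $\frac12\|\mathbf r\|^2$, with one *residual* for each square. By (3.1),

$$
\tfrac12\|\mathbf r\|^2=S+\sum_{\text{quadratic blocks}}\big[-4\beta(B_4-B_0)+8\Theta\beta^2\big]. \tag{3.3}
$$

Each residual determines one new variable from variables already determined. Hence $z=(a_1,b_1)$ and $\mathbf r$ are global polynomial coordinates for $\mathbf s$. If $\mathbf r=0$, then $B_4-B_0=4\Theta\beta=(A_1/\Lambda)^2$. Thus the wires execute the program, and $V=F(z)$. Proposition 4.6 will show that the obstacles produce the bracket in (3.3).

### 3.3. Choosing the Obstacles

Normalize $\mathbf s$ by dividing each flat variable by its $X_i$, and each $A_i$ and $C_i$ by $\Lambda$. The ramps then become identity steps. The residuals act as additive perturbations of total size $O(\|\mathbf r\|_1)$, uniformly in $m$. By Lemma 2.3 there is a moderate integer $R\ge2$, independent of $m$ and $\gamma$, with the following properties on the set $\|z\|_\infty\le4$, $\|\mathbf r\|_1\le1/R$.

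- **(R1)** The normalized variables and their $z$-gradients are bounded by $R$.
- **(R2)** Both $|V-F(z)|$ and $\|\nabla_zV-\nabla F(z)\|$ are at most $R\|\mathbf r\|_1$.

We also take $R$ larger than the sum of the absolute values of all readout coefficients and additive constants.

A non-free waypoint receives the wedge $\{w_q\le-\rho-\tau_q|s_q|\}$ as its obstacle, where

$$
\tau_q=\begin{cases}
0&\text{at flat waypoints},\\
3/\rho&\text{for }q=1,2,\\
2R/\rho&\text{at the other small corners},\\
2R\Lambda/\rho&\text{at large corners}.
\end{cases}
$$

We take $m$ large enough that all $\tau_q\le1$. Keeping distance $\rho$ from the wedge means $w_q\ge-\psi_q(s_q)$. Here

$$
\psi_q(s)=\rho-\sqrt{\rho^2-s^2}\quad\text{for }|s|\le R_q:=\frac{\rho\tau_q}{\sqrt{1+\tau_q^2}},
$$

and $\psi_q$ continues along its tangents outside this interval. Thus $|\psi_q'|\le\tau_q$ and $0\le\psi_q(s)\le\tau_q|s|$. The Pythagorean theorem, applied to the distance from the apex, gives for all $s$

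$$
\tfrac12s^2-\rho\psi_q(s)=Y_q(s)-\tfrac12\psi_q(s)^2,\qquad Y_q(s):=\tfrac12(1+\tau_q^2)(|s|-R_q)_+^2. \tag{3.4}
$$

Let $\sum_q\ell_qs_q$ be the linear part of $S+\gamma V$. Define $\bar{\mathbf x}$ by the rational linear system

$$
\nabla_qJ(\bar{\mathbf x})=P_qn_q+\ell_qu_q, \tag{3.5}
$$

where $P_q=\kappa_q\rho$ at corners, $P_q=\rho$ at flat waypoints, and $P_q=0$ at free waypoints. Put $J_0=J(\bar{\mathbf x})-S(0)$.

It remains to make the obstacles bounded and common to all waypoints. By strong convexity, every trajectory with $J\le J_0+1$, feasible or not, has $\|\mathbf x\|\le L_0$ for some $L_0$ of polynomial bit length. Replace each wedge by a rational triangle $\mathcal O_q$ that agrees with it in the disc of radius $L_0+2\rho$ about the origin. Then translate $x_q$ and $\mathcal O_q$ by $qDe_1$, and set $G=(h+1)De_1$. This leaves $J$ unchanged.

For a sufficiently large $D$ of polynomial bit length, Assumption 2.1 holds, and on $\{J\le J_0+1\}$ no waypoint comes within $2\rho$ of another waypoint's triangle. On this set, feasibility and (2.2) are therefore the same as for the private wedges. We continue to use the untranslated coordinates.

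## 4. Properties of the Planning Problem

The main theorem says that, below the cost of the reference, a planning problem can be made to behave like any prescribed landscape.

**Theorem 4.1 (Universality).** Given a landscape $f$ and a rational $\delta\in(0,\frac14]$, one can compute in polynomial time

- an instance of Local Planning whose obstacles are triangles,
- rational numbers $J_0$ and $\gamma>0$, and
- a rational affine map $\Pi:\mathbb R^{2h}\to\mathbb R^2$ with $\Pi\mathbf x^{(0)}=0$,

such that the following hold for $\Sigma=\{\mathbf x\in\Gamma:J(\mathbf x)\le J(\mathbf x^{(0)})+\epsilon\}$.

**(a)** Every $z\in[-1,1]^2$ equals $\Pi\mathbf x$ for some $\mathbf x\in\Gamma$ with $J(\mathbf x)\le J_0+\gamma(f(z)+\delta)$.

**(b)** Every $\mathbf x\in\Sigma$ satisfies $\|\Pi\mathbf x\|_\infty<1$ and

$$
f(\Pi\mathbf x)-\delta\le\frac{J(\mathbf x)-J_0}{\gamma}\le f(0)+\delta .
$$

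**(c)** Every $\epsilon$-optimum $\mathbf x\in\Sigma$ satisfies $\|\nabla f(\Pi\mathbf x)\|\le\delta$.

### 4.1. Preliminary Results

The proof has two independent parts. Lemmas 4.2 and 4.3 lead to Proposition 4.4, which approximates a landscape by a short program. Lemma 4.5 and Proposition 4.6 show that the instance of Section 3 executes that program.

An *operation* $(\Psi,g)$ adds $g(z)$ to the output and replaces the state $z$ by $\Psi(z)$. A family of operations is *programmable* if, from the parameters of an operation and an integer $p$ in unary, one can construct in polynomial time a program that is tame on $[-2^p,2^p]^2$ and reproduces $\Psi$ and $g$ there within $2^{-p}$ in $C^1$.

Suppose that each operation in a sequence is programmable, and that the operations and their first derivatives have moderate global Lipschitz constants. Then the whole sequence is programmable, by Lemma 2.3. The same lemma lets us round efficiently computable real parameters to rationals.

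Define the smoothed step

$$
\sigma(t)=\tfrac12+4\big[(t+\tfrac14)|t+\tfrac14|-2t|t|+(t-\tfrac14)|t-\tfrac14|\big].
$$

It has a Lipschitz derivative, vanishes for $t\le-\frac14$, and equals one for $t\ge\frac14$.

**Lemma 4.2 (Elementary operations).** The following operations are programmable:

1. adding a multiple of the cosine of an affine function of the state to the output;
2. the shear $(a,b)\mapsto(a,b+c\,\sigma(a-t))$, and the same shear with the coordinates exchanged.

*Proof.* Conjugating the quadratic instruction by a scalar matrix gives $(a,b)\mapsto(a,b+ca^2)$ for every rational $c\neq0$. Hence, for a rational polynomial $P$ of degree at most two and a rational $\eta>0$, the Hénon map $(a,b)\mapsto(P(a)-\eta b,a)$ and its inverse are programs. The Jacobian determinant of this map is $\eta$.

*Claim: let $g=P_k\circ\dots\circ P_1$ be a composition of such polynomials whose partial compositions are moderate on $[-2^p-2,2^p+2]$. Then adding $g(a)$ to the output, and the shear $(a,b+g'(a))$, can be programmed within $2^{-p}$ on $[-2^p,2^p]^2$.*

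Let $\Phi$ be the composition of the corresponding Hénon maps, and let $g_\eta$ be its first component. By Lemma 2.3, for small $\eta$ the program $\Phi$ is tame on the enlarged square, and $g_\eta(a,b)-g(a)$ is at most a moderate multiple of $\eta$ in $C^2$. Applying $\Phi$, reading the first coordinate and applying $\Phi^{-1}$ gives the first operation.

For the second, consider

$$
\Psi_t(z)=\Phi^{-1}\big(\Phi(z)+(0,t\eta^k)\big).
$$

Since $\det D\Phi=\eta^k$, this is the time-$t$ flow of the vector field $(-\partial_bg_\eta,\partial_ag_\eta)$. Before choosing $\eta$, fix a rational $t\in(0,1]$ with $1/t$ moderate and $t\|g\|_{C^3}\le\frac14$ on the enlarged interval. Apply Gronwall's inequality to the flow and its variational equation. For small $\eta$, it shows that $\Psi_t$ moves points of the square by less than one, and that $\Psi_t$ is within a moderate multiple of $\eta$ of $(a,b+tg'(a))$ in $C^1$.

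The states of the inverse pass are those of the forward pass from $\Psi_t(z)$, so the program is tame. Conjugation by $(a,b)\mapsto(a,tb)$ removes the factor $t$ and multiplies the error by at most $1/t$. This proves the claim.

Now let $N$ be a power of two, and let $T_N$ be the Chebyshev polynomial of degree $N$. The functions

$$
T_N\Big(1-\frac{\theta^2}{2N^2}\Big)=\cos\Big(2N\arcsin\frac\theta{2N}\Big)
\qquad\text{and}\qquad
\Big(1-\frac{\omega a^2}N\Big)^N
$$

are compositions of $1+\log_2N$ quadratics. Consider moderate ranges of $\theta$, $a$ and $\omega>0$. For large $N$, the partial compositions lie in $[-1,1]$, and the two functions differ from $\cos\theta$ and $e^{-\omega a^2}$ by a moderate multiple of $1/N$ in $C^2$. The claim and affine changes of state give item 1. They also show that shears by multiples of the derivative of a translated Gaussian are programmable.

For item 2, put $\phi(v)=e^{-v^2}-1+v^2$. Then

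$$
\int_{\mathbb R}e^{-3t}\phi(e^ta)\,dt=\tfrac{2\sqrt\pi}3|a|^3 .
$$

For $j\le2$ and $|\arg(\pm v)|\le\pi/8$, we have $|\phi^{(j)}(v)|=O(\min(|v|^{4-j},|v|^{2-j}))$. The integrand and its first two $a$-derivatives are analytic in $t$, and are therefore $O((1+|a|)^4e^{-|\operatorname{Re}t|})$ on the strip $|\operatorname{Im}t|\le\pi/8$.

We use the following bound [15, Theorem 5.1]. Suppose that a function is analytic and uniformly decaying in a strip of half-width $d$, with absolute integrals at most $I$ along horizontal lines. Then the trapezoidal rule with step $1/n$ has error at most $2I/(e^{2\pi dn}-1)$.

Apply this rule and discard the nodes with $|t|>n$. This approximates $|a|^3$, together with two derivatives, by $O(n^2)$ Gaussians and a quadratic, with error $(1+|a|)^4e^{-\Omega(n)}$. An antiderivative of $\sigma$ is a linear function plus a combination of three translates of $|a|^3$. Shears by functions of $a$ add under composition, so item 2 follows. Conjugation by a quarter turn exchanges the coordinates. ∎

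The *cell* of $v\in\mathbb Z^2$ is $v+[-\frac14,\frac14]^2$. A *slide* is an integer translation, a map

$$
(a,b)\mapsto\big(a,\ b+c\,\sigma(a-t+\tfrac12)\big),\qquad c,t\in\mathbb Z,
$$

or such a map with the coordinates exchanged. The displayed slide adds $c$ to $v_2$ exactly when $v_1\ge t$. Every slide is a bijection of the plane that permutes the cells by translations. In particular, it maps the complement of the cells onto itself.

**Lemma 4.3 (Sorting cells).** Given a Boolean circuit for $\chi:\{0,\dots,2^n-1\}^2\to\{0,1\}$, one can construct in polynomial time a composition $\Psi$ of slides such that, on this domain, the first coordinate of $\Psi(v)$ is even exactly when $\chi(v)=1$.

*Proof.* Encode a bit string $\omega_1\dots\omega_N$ with head position $i$ by

$$
v_1=\sum_{j\le i}\omega_j2^{j-1},\qquad v_2=\sum_{j>i}\omega_j2^{N-j}.
$$

For $i=n$ and $N\ge2n$, the input encodes a string with its own bits at the two ends and $N-2n$ zeros between them.

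To move the head left, add $2^{N-i}$ to $v_2$ if $v_1\ge2^{i-1}$, and then subtract $2^{i-1}$ from $v_1$ if $v_2\ge2^{N-i}$. The inverse slides move it right.

Next, let $d=\lfloor v_1/2^{i-3}\rfloor$ encode the three bits ending at the head. Any permutation $d\mapsto d'$ of $\{0,\dots,7\}$ is performed in three stages.

1. Add $2^Nd$ to $v_2$.
2. Add $2^{i-3}(d'-d)$ to $v_1$, reading $d$ as $\lfloor v_2/2^N\rfloor$.
3. Subtract $2^Nd$ from $v_2$, recovering $d$ from the leading bits $d'$ of $v_1$.

Each stage adds to one coordinate a step function of the other with at most seven jumps, so it is a composition of slides.

We thus have swaps, negations and Toffoli gates. With polynomially many zero bits, these gates compute $1-\chi(v)$ [14]. Move that bit to position one, where it is the parity of $v_1$. ∎

**Proposition 4.4 (Short programs).** Given a landscape $f$ and a rational $\delta>0$, one can construct in polynomial time a program that is tame on $[-4,4]^2$ and satisfies $\|F-f\|_{C^1}\le\delta$ there.

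*Proof.* Let $\eta=2^{-n}$ and $4\le k\le2^n$, with $n$ and $k$ chosen below. Let $M$ be the $k$-fold convolution of the indicator of $[-\frac12,\frac12]^2$. This B-spline is nonnegative and supported in $[-\frac k2,\frac k2]^2$. Its integer translates reproduce affine functions and satisfy $\sum_v\|\nabla M(\cdot-v)\|\le4$.

For $v\in\mathbb Z^2$ with $\|v\|_\infty\le5\cdot2^n$, let $f_v$ be an efficiently computed multiple of $\eta^2$ within $\eta^2$ of $f(\eta v)$. Put

$$
\tilde f(z)=\sum_vf_vM(z/\eta-v).
$$

Comparison with the affine Taylor polynomial of $f$ at $z$ gives, on $[-4,4]^2$,

$$
\|\tilde f-f\|_{C^1}\le4(Lk^2+1)\eta. \tag{4.1}
$$

Split $f_v$ into its binary digits, using two's complement. Split the indices into residue classes $v=2ku+v^0$, with $v^0$ chosen so that the relevant $u$ lie in $\{0,\dots,2^{n+1}-1\}^2$. Then $\tilde f$ is a linear combination of functions

$$
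\sum_u\chi(u)\,M(2k(\zeta-u)),\qquad \zeta=\frac{z/\eta-v^0}{2k}, \tag{4.2}
$$

one for each class and digit. Each $\chi$ has a circuit of size polynomial in $n$ and the input size, uniformly in $k\le2^n$.

The summand with index $u$ is supported in the cell of $u$. Let $\Psi$ be given by Lemma 4.3, and let

$$
U(\zeta)=\sum_{u\in2\mathbb Z\times\mathbb Z}M(2k(\zeta-u)).
$$

For $z\in[-4,4]^2$, the function (4.2) equals $U(\Psi(\zeta))$. Indeed, $\Psi$ translates each cell, and both functions vanish outside the cells.

The Fourier coefficient of $U$ at $\omega\in\frac12\mathbb Z\times\mathbb Z$ has absolute value at most

$$
\prod_{i=1}^2\min\Big\{1,\Big(\frac{2k}{\pi|\omega_i|}\Big)^k\Big\}.
$$

Keeping the frequencies with $\|\omega\|_\infty\le2k$ therefore approximates $U$ in $C^1(\mathbb R^2)$ by $O(k^2)$ cosines, with error $k^{O(1)}\pi^{-k}$.

The Lipschitz constants of the maps $z\mapsto\Psi(\zeta)$ and the weights of the digits are at most $2^{P}$. Here $P$ is polynomial in $n$ and the input size, and does not depend on $k$. Choose $k$ as a polynomial in these quantities, large enough that the total truncation error is below $\delta/3$. Then choose $n$, polynomial in the input size, so that $k\le2^n$ and (4.1) is below $\delta/3$.

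For each function (4.2), pass from $z$ to $\zeta$, apply $\Psi$, add the weighted cosines to the output, and undo both maps. This is a polynomially long sequence of affine maps and operations from Lemma 4.2. Programming it within $\delta/3$ completes the proof. ∎

We return to the instance of Section 3. Below, $K$ denotes a positive quantity bounded by a fixed polynomial in $hR$, possibly a different one at each occurrence. Since $h$ is linear in $m$ while $\Lambda\ge5^m$, we may assume that $\Lambda$ exceeds any such quantity.

Let $\mathbf x(\mathbf s)$ be the trajectory with coordinates $\mathbf s$ and with $w_q=-\psi_q(s_q)$ at every non-free waypoint. Put

$$
E(\mathbf s)=J(\mathbf x(\mathbf s))-J_0,\qquad Y=\sum_q\kappa_qY_q(s_q).
$$

**Lemma 4.5 (Contact).** Let $\mathbf x\in\Gamma$ satisfy $J(\mathbf x)\le J_0+1$. Then $\|\mathbf y\|\le K\Lambda$, the derivative $\partial J/\partial w_q$ is at least $\rho/2$ at every non-free waypoint, and $E(\mathbf s)\le J(\mathbf x)-J_0$.

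*Proof.* Feasibility gives $P_qw_q\ge-12R\Lambda|s_q|$. Expanding $J$ at $\bar{\mathbf x}$ and using $J_0\le J(\bar{\mathbf x})$, we get

$$
\frac{\|\mathbf y\|^2}{2h^4}\le1+K\Lambda\|\mathbf y\|.
$$

Hence $\|\mathbf y\|\le K\Lambda$. A bound of the same form holds along the segment from $\mathbf x$ to $\mathbf x(\mathbf s)$. On that segment, $\partial J/\partial w_q\ge\frac23\rho-K\Lambda\ge\rho/2$. Lowering the $w_q$ to their bounds therefore does not increase $J$. ∎

**Proposition 4.6 (Normal form).** Define $Z$ by

$$
E=\tfrac12\|\mathbf r\|^2+Y+\gamma V+Z. \tag{4.3}
$$

1. If $\|\mathbf s\|\le K\Lambda$ and $E(\mathbf s)\le1$, then $|Z|\le K/\Lambda$.
2. If $\|z\|_\infty\le1$ and $\|\mathbf r\|_1\le1/R$, then $Y$ and $\nabla_zY$ vanish, and $|Z|+\|\nabla_zZ\|\le K/\Lambda$.

*Proof.* Write $\mathbf x(\mathbf s)=\bar{\mathbf x}+\mathbf y^s+\mathbf y^w$, where $y^w_q=-\psi_qn_q$ at corners and $y_q^w=0$ elsewhere. Equations (3.2), (3.4) and (3.5) give

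$$
E=S+Y+\gamma V+W,
$$

$$
W=(\mathbf y^s)^TH\mathbf y^w+\tfrac12(\mathbf y^w)^TH\mathbf y^w-\tfrac12\sum_q\kappa_q\psi_q^2 .
$$

Let $W_0$ collect the terms of $W$ that contain $\psi_q$ for some small corner $q$.

In a quadratic block, let $\beta_i$ be the value of $\psi_q$ at the corner carrying $A_i$, and let $d(A_i)$ be its load. The normal displacement of this corner is $\beta_i$ times the sliding direction of $B_i$. It is vertical, so it does not interact with the ramps, the $A_j$ or the $C_j$. By (2.3), the block contributes to $W-W_0$ exactly

$$
-4\sum_{i=1}^4\beta_i(B_i-B_{i-1})+\frac12\sum_{i=1}^4d(A_i)\beta_i^2-\sum_{i=1}^3\beta_i\beta_{i+1}. \tag{4.4}
$$

The table of loads gives

$$
\tfrac12\sum_id(A_i)-3=\nu+\tfrac{20}3=8\Theta .
$$

Thus (4.4) becomes the bracket in (3.3) when every $\beta_i$ is replaced by $\beta$. It follows that $Z$ is $W_0$ plus the errors made in these replacements. By (3.4), those errors are governed by

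$$
\beta_i-\beta=\frac{A_i^2-A_1^2+\beta_i^2-2Y_q(A_i)}{2\rho}. \tag{4.5}
$$

*Item 1.* From $\psi_q\le\tau_q|s_q|$ we get $\psi_q\le K/\Lambda$ at small corners and $\beta_i\le K$. In particular, $|W_0|\le K$. Since $\kappa_q\ge\frac23$, every small corner satisfies $|s_q|\le R_q+2\sqrt Y$. Hence

$$
|V|\le R(2R+2\sqrt Y),\qquad \|z\|_\infty\le3+2\sqrt Y. \tag{4.6}
$$

The variables $B_0,B_2,B_4$ belong to small corners, and $B_1,B_3$ are joined to them by links. So all $|B_i|$ are at most $K(1+\sqrt{S+Y})$. The inequality $E\le1$ now gives $S+Y\le K(1+\sqrt{S+Y})$, and therefore $S+Y\le K$.

This improves the first estimates. Small corners have $|s_q|\le K$, so $\psi_q\le K/\Lambda^2$ and $|W_0|\le K/\Lambda$. The bound on $S$ gives $\big||A_i|-|A_1|\big|\le K$, so (4.5) is at most $K/\Lambda$ in absolute value. As $B_i$, $\beta_i$ and $\beta$ are bounded by $K$, item 1 follows.

*Item 2.* By (R1) and the bound on $z$, every corner has $|s_q|<R_q$. Thus $Y$ vanishes nearby. At small corners, $\psi_q$ and $\nabla_z\psi_q$ are bounded by $K/\Lambda^2$. All displacements and their $z$-gradients are bounded by $K\Lambda$. This gives the required bounds for $W_0$.

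Moreover, $A_i$ equals $\pm A_1$ plus a bounded function of $\mathbf r$ alone. Hence (4.5) and its $z$-gradient are bounded by $K/\Lambda$. The quantities $B_i$, $\beta_i$, $\beta$ and their $z$-gradients are bounded by $K$, which proves item 2. ∎

### 4.2. Proof of the Main Result

*Proof of Theorem 4.1.* By Proposition 4.4, choose a program with $\|F-f\|_{C^1}\le\delta/4$ on $[-4,4]^2$. Apply Section 3 with

$$
\gamma=\frac{\delta^2}{320\,hR^4},\qquad \epsilon=\Lambda^{-2},\qquad \Pi\mathbf x=(a_1,b_1).
$$

Choose $m$ so that every bound of the form $K/\Lambda$ used here is at most $\gamma\delta/8$. A polynomially large $m$ suffices, because $R$ is moderate and independent of $m$, while $h$ is linear in $m$. All data then have polynomial bit length.

*Part (a) and the reference.* For $\|z\|_\infty\le1$, take $\mathbf r=0$. Item 2 of Proposition 4.6 gives

$$
E\le\gamma(F(z)+\delta/8)\le\gamma(f(z)+3\delta/8).
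$$

Since $|F|\le R^2$, we have $E<1$. So $\mathbf x(\mathbf s)$ is feasible for the triangles, which proves (a).

For $z=0$, compute this trajectory to polynomially many bits, keeping $a_1=b_1=0$, and raise the constrained $w_q$ slightly. This gives a rational reference with

$$
J(\mathbf x^{(0)})\le J_0+\gamma(f(0)+\delta/2),
$$

whose clearances $\varphi(x_q^{(0)})$ are positive with moderate reciprocals.

*Part (b).* Let $\mathbf x\in\Sigma$ and $z=\Pi\mathbf x$. Since $\epsilon\le\gamma\delta/2$,

$$
J(\mathbf x)-J_0\le\gamma(f(0)+\delta)\le\gamma(R^2+1)\le1 .
$$

Lemma 4.5, item 1 of Proposition 4.6 and (4.6) yield

$$
\tfrac12\|\mathbf r\|^2+Y\le\gamma(3R^2+2)+2\gamma R\sqrt Y .
$$

Using $2\gamma R\sqrt Y\le\frac12Y+2\gamma^2R^2$, we obtain $\|\mathbf r\|^2+Y\le10\gamma R^2$. There are at most $2h$ residuals, so $\|\mathbf r\|_1\le\delta/(4R)$. By (4.6), $\|z\|_\infty\le4$. Property (R2) now applies and gives

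$$
|V-f(z)|\le\delta/2,\qquad \|\nabla_zV-\nabla f(z)\|\le\delta/2. \tag{4.7}
$$

By (4.3), $J(\mathbf x)-J_0\ge E\ge\gamma(f(z)-\delta)$. In particular $f(z)\le f(0)+2\delta$, and (2.4) forces $\|z\|_\infty<1$.

*Part (c).* Suppose in addition that $\mathbf x$ is an $\epsilon$-optimum. At free waypoints, $\|\nabla_qJ\|\le\epsilon$. At the others, Lemma 4.5 gives $\rho/2\le\|\nabla_qJ\|\le K\rho$. Hence $0<\lambda_q\le K\rho$ and $\varphi(x_q)\le\epsilon$.

Since $\tau_q\le1$, passing from $\mathbf x$ to $\mathbf x(\mathbf s)$ moves each waypoint by at most $2\epsilon$. This changes $\nabla J$ by at most $K\epsilon$. It changes $\nabla\varphi(x_q)$ by at most $2\epsilon/\rho$, because the waypoint stays at distance at least $\rho$ from a convex set.

At $\mathbf x(\mathbf s)$, the derivative of a non-free waypoint with respect to $s_q$ is orthogonal to $\nabla\varphi$. Therefore (2.2) implies $\|\nabla_{\mathbf s}E\|\le K\epsilon$. By (R1),

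$$
\|\nabla_zE\|\le K\Lambda\epsilon=K/\Lambda\le\gamma\delta/8 .
$$

Differentiate (4.3) in $z$ at fixed $\mathbf r$. Item 2 of Proposition 4.6 gives $\|\nabla_zV\|\le\delta/4$, and (4.7) gives $\|\nabla f(z)\|\le\delta$. ∎

## 5. Application to the Complexity of Motion Planning

### 5.1. Computing a Local Optimum

We use the following theorem of Hollender and Zampetakis [6, Theorem 3.1]. Let $g:\mathbb R^2\to[-B,B]$ have an $L$-Lipschitz gradient. Let $g$ and $\nabla g$ be given by polynomial-time Turing machines, with $B$, $L$ and $\epsilon_0>0$ in binary. Then finding a point with $\|\nabla g\|\le\epsilon_0$ is PLS-hard, even when the stated properties are promised.

**Theorem 5.1 (PLS-completeness).** Local Planning is PLS-complete. The hardness holds when all obstacles are triangles.

*Proof.* For hardness, put $T=(6B+4)/\epsilon_0$ and

$$
f(z)=g(Tz)+(2B+1)\|z\|^2 .
$$

This is a landscape. If $\|z\|_\infty\le1$ and $\|\nabla f(z)\|\le1$, then $T\|\nabla g(Tz)\|\le1+3(2B+1)$, so $Tz$ solves the given instance. By Theorem 4.1 with $\delta=\frac14$, every solution $\mathbf x$ of Local Planning supplies such a point $z=\Pi\mathbf x$.

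For membership, consider the feasible trajectories of cost at most $J(\mathbf x^{(0)})$ on a grid of spacing $\eta$ that contains $\mathbf x^{(0)}$. They have polynomial bit length when $1/\eta$ is moderate. Once the nearest edge or vertex is found, condition (2.2) at one waypoint is an algebraic test of constant degree, so it can be decided exactly.

Suppose that the test fails at $q$. If $\varphi(x_q)>\epsilon$, let $v=-\nabla_qJ$. Otherwise, let $v$ be the projection of $-\nabla_qJ$ onto the half-plane $\{v:v\cdot\nabla\varphi(x_q)\ge0\}$. In both cases $\|v\|>\epsilon$ and $\nabla_qJ\cdot v=-\|v\|^2$. Moving $x_q$ by $\epsilon/6$ in direction $v$ is feasible, by convexity and Assumption 2.1. By (2.3), this move lowers $J$ by at least $\epsilon^2/12$.

Every feasible position is the center of a feasible half-disc of radius $\rho/2$. Thus a feasible grid point lies within $O(\eta)$ of the new position, and it can be found by testing a constant number of candidates. For a sufficiently large moderate $1/\eta$, this rounding preserves a strict decrease. We obtain a polynomial-time improvement rule that stops only at solutions of Local Planning. ∎

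**Corollary 5.2 (Global optimum).** Deciding whether the optimal value of (2.1) is at most a given rational number is NP-hard, for triangles satisfying Assumption 2.1.

*Proof.* Identify the assignments of a Boolean formula with the integers $0\le v<2^n$, and take

$$
f(a,b)=4(a^2+b^2)-2\sum_{v\text{ satisfying}}\big(1-4(2^{n+1}a-v-1)^2\big)_+^2 .
$$

At most one summand is nonzero at any point, so $f$ is a landscape. If the formula is satisfiable, then $f\le-1$ somewhere in $[-1,1]^2$. Otherwise $f\ge0$. By Theorem 4.1(a) and (b) with $\delta=\frac14$, the threshold $J_0-\gamma/2$ separates the two cases. ∎

### 5.2. The Number of Convex Feasible Sets

The next bound is unconditional. It holds even if the convex sets are chosen with unlimited computation.

**Theorem 5.3 (Corridor lower bound).** For every $n$ there is an instance of Local Planning, with triangular obstacles and bit size polynomial in $n$, on which every corridor method needs at least $2^n$ iterations to reach an $\epsilon$-optimum.

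*Proof.* Let $N=2^n$. Apply Theorem 4.1 with $\delta=1/(100N)$ and

$$
f(a,b)=100\big(b-\tfrac12\sin(10\pi Na)\big)^2+2\big(a-\tfrac14\big)^2 .
$$

This function satisfies (2.4). If $\|\nabla f\|\le\delta$, then $4|a-\frac14|\le(1+5\pi N)\delta$, so $a\ge\frac15$. On $\Pi(\Sigma)$ we have $f\le\frac18+2\delta<1$, and hence

$$
\big|b-\tfrac12\sin(10\pi Na)\big|<\tfrac1{10}.
$$

Join the consecutive iterates of a corridor method by segments. These segments are feasible, and they lie in $\Sigma$ because $J$ is convex. If the last iterate is an $\epsilon$-optimum, their image under $\Pi$ is a polygonal path from $a=0$ to $a\ge\frac15$.

This path first reaches the abscissas $(i+\frac12)/(10N)$, $0\le i<2N$, in increasing order. At these points $b$ has alternating signs. Since $b$ is affine on each segment, there are at least $2N-1\ge2^n$ segments. ∎

### 5.3. Collisions Between Waypoints

Following [10], problem (2.1) constrains only the waypoints. With one more dimension, the hardness does not depend on this convention.

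**Corollary 5.4 (Continuous avoidance).** Consider the cost (2.1) in $\mathbb R^3$, with static disjoint triangles and the constraints

$$
\operatorname{dist}([x_q,x_{q+1}],\mathcal O_j)\ge\rho\quad\text{for all }q\text{ and }j.
$$

Given a feasible reference and an accuracy in binary, it is PLS-hard to approximate a KKT point whose cost is at most that of the reference.

*Proof.* Take the instance from Theorem 5.1 before the translation in Section 3.3. Place $\mathcal O_q$ in the horizontal plane at height $qD$, and the goal at height $(h+1)D$. Write the waypoints as $(x_q,qD+\zeta_q)$. The cost is the planar cost plus a positive definite form in $\zeta$. Under the cost bound, $\mathbf x$ and $\zeta$ are therefore moderate, independently of $D$. All constants in $O(1/D)$ below are moderate, and $\varphi(x_q)$ refers to the planar triangle $\mathcal O_q$.

Any point of the path within height $2\rho$ of the $q$th plane has time parameter $q+O(1/D)$ and horizontal position $x_q+O(1/D)$. Hence the strictly feasible planar reference lifts to a feasible reference for large $D$. Conversely, a feasible path within the cost bound crosses that plane, so $\varphi(x_q)\ge-O(1/D)$.

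Consider a point of such a path at distance exactly $\rho$ from $\mathcal O_q$. The unit gradient of the distance has a nonnegative inner product with both directions in which the path leaves this point. These directions are $\pm e_3+O(1/D)$, so the gradient is horizontal up to $O(1/D)$. It follows that $\varphi(x_q)=O(1/D)$ and that the gradient is $(\nabla\varphi(x_q),0)+O(1/D)$.

No segment is horizontal, so its closest point to a triangle is unique. The active constraints are therefore differentiable. Up to $O(1/D)$, the gradient of an active constraint for $\mathcal O_q$ is $(\nabla\varphi(x_q),0)$ at waypoint $q$ and zero elsewhere. Pairing the KKT equation with the sum of these vectors shows that the multipliers are moderate. Thus the planar KKT conditions hold up to $O(1/D)$.

For a sufficiently large moderate $D$, moving the planar waypoints outward by $O(1/D)$ gives an $\epsilon$-optimum in $\Sigma$. An approximation of the spatial KKT point to polynomially many bits therefore yields $z\in[-1,1]^2$ with $\|\nabla f(z)\|\le1$. This suffices for the reduction in Theorem 5.1. ∎

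### 5.4. Scope of the Results

**Remark 5.5 (Precision).** The binary encoding in Assumption 2.2 is necessary. A CFS step of length $d$ lowers $J$ by at least $d^2/(2h^4)$. The KKT conditions of its subproblem show that the new iterate is a $\big(2+\sqrt{32J(\mathbf x^{(0)})}\big)d$-optimum, whenever that number is at most $\frac12$. Hence CFS reaches an $\epsilon$-optimum in

$$
O\big(h^4(1+J(\mathbf x^{(0)}))^2/\epsilon^2\big)
$$

iterations. Theorem 5.3 shows that this bound cannot be replaced by one polynomial in the input length. The hard instances use very different length scales, so they are consistent with the fast convergence observed in [10].

**Remark 5.6 (Dimension).** The plane is the smallest possible workspace for these results. On a line, the component of $\Gamma$ containing the reference is a product of intervals, and one convex program gives a local minimizer.

## 6. Conclusion

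Minimum-acceleration planning for a disc among separated triangles can simulate any efficiently computable smooth landscape in two variables. Improving a feasible trajectory to a local optimum is therefore PLS-complete, and no rule for choosing convex feasible sets gives a polynomial bound on the number of iterations. A worst-case real time guarantee must use more than convexity of the cost and the obstacles, for example a bound on the size of the scene relative to the tolerance.

The construction uses both the positive safety margin and the requirement that the answer cost no more than the reference. The complexity for a point robot with zero margin, and the complexity without the cost requirement, are not settled here.
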